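\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nor}{Nor}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}{Definition}

\title{Ball-Based Adversarial Training Is Sample Inefficient\\ on Every Smooth Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Khoury and Hadfield-Menell exhibited a $k$-dimensional data manifold, two parallel flat pieces, on which their model of ball-based adversarial training needs $\Omega(2^{k/2})$ times as many samples as a nearest neighbor classifier to guarantee robustness. We prove that this gap is universal. On every closed $C^2$ data manifold, in every codimension and for any number of classes, the ratio of the two sample sizes is at least $2^{k/2}-o(1)$ as the Euclidean attack radius approaches its largest feasible value. The constant $2^{k/2}$ is the best possible. For a generic manifold the gap is unbounded, and the nearest neighbor sample size is at most logarithmic in that of adversarial training. We also prove exponential gaps for manifolds with boundary, for random training sets, at every attack radius under a bound on the reach, and along a sequence of radii in every norm. In the $\|\cdot\|_1$ and $\|\cdot\|_\infty$ norms the last gap is $2^k$.

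\textbf{keywords:} adversarial training, nearest neighbors, sample complexity, tubular neighborhoods, covering numbers
\end{abstract}

\section{Introduction}
\label{sec:intro}
Accurate classifiers can often be fooled by small changes to their inputs \citep{Szegedy14}. The usual defense, adversarial training, asks the model to keep its prediction constant on a ball around each training point \citep{Goodfellow15,Madry18}. To measure what this requirement achieves, \citet{Khoury19} place each class on a $k$-dimensional manifold and count the samples needed to guarantee correct predictions at all points within distance $\epsilon$ of the manifolds. Their main theorem says that, \emph{for a particular choice of manifold}, nearest neighbors needs exponentially fewer samples than a learner that is only guaranteed to be correct on the balls. The ratio they compute tends to $2^{k/2}$ as $\epsilon$ approaches half the distance between the classes.

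Their example is very special. The classes are flat and parallel, so both sampling problems reduce to covering a cube by equal balls. For a general manifold they give a sufficient sampling condition for each learner, but two sufficient conditions do not imply a gap. This leaves open whether the inefficiency belongs to the learner or to the example.

In this paper we show that it belongs to the learner. First, we replace ``a particular manifold'' by ``every closed $C^2$ manifold'' with no loss in the limiting constant $2^{k/2}$. We assume no bound on the curvature, volume or codimension, and nothing about the relative position of the disjoint classes. Second, we prove that no larger constant holds for all manifolds. Third, we show that bounded gaps are exceptional: on a generic manifold, nearest neighbors needs only $\mathcal{O}(\log N)$ samples where the ball-based learner needs $N$. Fourth, in Section~\ref{sec:ext}, we give versions of the universal gap for fixed attack radii, random samples and arbitrary norms, and we show that it fails for Lipschitz manifolds.

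\section{Related Work}
\subsection{Adversarial Examples}
The geometric framework, the ball-based learner and the separation on parallel planes are due to \citet{Khoury18,Khoury19}. These papers are the closest to ours. We know of no earlier separation between the two learners that holds for all smooth manifolds.

The robustness of nearest neighbor rules has been studied in its own right. \citet{Wang18} and \citet{Bhattacharjee20} analyze it in the large sample limit. \citet{Hagai24} prove that the $1$-nearest neighbor rule is asymptotically robust on separated classes and compare it with adversarial training experimentally, and \citet{Prach24} give a finite sample bound that is exponential in the ambient dimension. More recently, \citet{Zhang26} found minimax rates for adversarial classification under smoothness and margin conditions, and \citet{Morris26} studied the geometric accuracy of minimizers of the adversarial training problem. Our question is of a different kind, since we compare two fixed learners on each individual instance.

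Choosing few points for a nearest neighbor rule is known as condensation \citep{Gottlieb14}. The safe sets of Section~\ref{sec:limits} are an analogue, for tubular neighborhoods, of the selective subsets of that literature \citep{Flores20}.

\subsection{Manifold Sampling and Covering}
We use the reach of \citet{Federer59}. The idea of adapting the sampling density to a local length scale, which appears in the proof of Theorem~\ref{thm:generic}, comes from surface reconstruction \citep{Amenta99}. Subadditivity arguments for covering constants go back at least to \citet{Kolmogorov59}. \citet{Schneider81} and \citet{Gruber93} reduced the approximation of a smooth convex body by polytopes to a covering problem for one Riemannian metric. Our reduction is in the same spirit. The difference is that each point now carries a whole family of quadratic forms, indexed by normal directions, and this family need not vary continuously. Densities of sets that meet all translates of several shapes are studied by \citet{Dumitrescu21}. We also borrow the random covering method of \citet{Rogers57}, and the coupon collector argument familiar from random coverage \citep{Janson86,Reznikov16}.

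\section{The Geometry of Data}
\label{sec:geom}
A \emph{data manifold} is a union $\M=\M_1\cup\dots\cup\M_C$ of $C\ge2$ disjoint, nonempty, compact $C^2$ submanifolds of $\R^d$, each of dimension $k\ge1$. The classes $\M_i$ need not be connected. We call $\M$ \emph{closed} if it has no boundary. Distances are Euclidean, written $|\cdot|$, except in Theorem~\ref{thm:norms}. We write $\vol$ for $k$-dimensional volume and $A^t=\{q:\dist(q,A)\le t\}$. A set $Y$ is a \emph{$\delta$-cover} of $A$ if $A\subset Y^\delta$. For a finite training set $X\subset\M$ we put $X_i=X\cap\M_i$.

A classifier is \emph{$\epsilon$-robust} if it outputs $i$ on all of $\M_i^\epsilon$, for each $i$. Such a classifier exists exactly when $\epsilon$ is less than half the smallest distance between two classes. In the language of \citet{Khoury19}, this threshold is the reach of the decision axis. We rescale so that it equals $1$. Thus
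\[
\min_{i\ne j}\dist(\M_i,\M_j)=2,\qquad 0\le\epsilon<1,\qquad \eta:=1-\epsilon .
\]
The \emph{contact set} $\Gamma$ consists of the points of $\M$ at distance exactly $2$ from another class. Unless stated otherwise, asymptotic notation refers to $\epsilon\uparrow1$ with $\M$ fixed.

\section{Limitations of Adversarial Training on Every Manifold}
\label{sec:limits}
The learner $\cL$ of \citet{Khoury19} may return any classifier that gives each training point's label to the unit ball around it. (Balls of different classes can touch, but only outside $\M^\epsilon$.) A point outside these balls may receive any label. Hence robustness is guaranteed exactly when the balls cover the tubular neighborhood.

\begin{defin}[Sample sizes]
A training set $X$ \emph{suffices for $\cL$} if $\M_i^\epsilon\subset X_i^1$ for all $i$. It \emph{suffices for nearest neighbors} if, for all $i$, every $q\in\M_i^\epsilon$ is strictly closer to $X_i$ than to $X\setminus X_i$. Let $N_\cL(\epsilon)$ and $N_\nn(\epsilon)$ be the smallest sizes of such sets. The \emph{gap} is $G(\epsilon)=N_\cL(\epsilon)/N_\nn(\epsilon)$.
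\end{defin}

Our upper bounds on $N_\nn$ never rely on aligning the samples of different classes. Each one is attained by a \emph{safe} set, by which we mean that
\[
\dist(q,X_i)<\dist(q,\M\setminus\M_i)\qquad\text{for all $i$ and all } q\in\M_i^\epsilon .
\]
A safe set suffices for nearest neighbors, and it still does after any further samples are added. All results below therefore also hold if $N_\nn$ is defined through safe sets. A set that suffices for $\cL$ is safe, so $G\ge1$.

\begin{theorem}
\label{thm:main}
Every closed $k$-dimensional data manifold $\M\subset\R^d$ satisfies
\begin{equation}
\label{eq:main}
\liminf_{\epsilon\uparrow1}\frac{N_\cL(\epsilon)}{N_\nn(\epsilon)}\ \ge\ 2^{k/2}.
\end{equation}
For every $k\ge 1$ and $d\ge2k+2$, the infimum of the left side over all such $\M$ is exactly $2^{k/2}$. For an open and dense set of embeddings of $\M$, one has $N_\nn(\epsilon)\in\mathcal{O}(\log N_\cL(\epsilon))$ while $N_\cL(\epsilon)\to\infty$.
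\end{theorem}

A statement about all manifolds has to involve a limit in $\epsilon$. For any fixed $\epsilon$, two spheres of diameter at most $\eta$ have $N_\cL=N_\nn=2$.

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:universal}, \ref{thm:sharp} and~\ref{thm:generic}. All proofs are in Appendix~\ref{sec:proofs}. We begin with the lower bound on the gap, which also has a form for manifolds with boundary.

\begin{theorem}
\label{thm:universal}
Let $\M$ be a $k$-dimensional data manifold.
\begin{enumerate}
\item If $\M$ is closed, or more generally if $\Gamma\not\subset\partial\M$, there is a constant $c_\M\in(0,\infty)$ such that
\[
N_\cL(\epsilon)\ge(c_\M-o(1))\,(2\eta)^{-k/2},\qquad
N_\nn(\epsilon)\le(c_\M+o(1))\,(4\eta)^{-k/2}.
\]
\item In all cases, $\liminf_{\epsilon\uparrow1}G(\epsilon)\ge2^{(k-1)/2}$.
\end{enumerate}
\end{theorem}

Comparing the two learners through $\delta$-covers would lose a factor that depends on the curvature and can exceed $2^{k/2}$. We instead show that they face the same problem at two scales. Take a unit ball that touches $\M_i$ near a contact point, on the side facing the other class. The learner $\cL$ needs a sample in the concentric ball of radius $1+\eta$, whereas nearest neighbors can make do with one in the ball of radius about $1+2\eta$. The margin forces these balls to cut $\M_i$ in small, nearly ellipsoidal caps. The main step is to prove that the number of points needed to meet all the caps has an exact asymptotic constant. We do not compute this constant, since it cancels in the ratio.

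The next theorem shows that nothing is lost in this argument, even when the samples of different classes are chosen jointly.

\begin{theorem}
\label{thm:sharp}
For every $k\ge1$, $d\ge2k+2$ and $\xi>0$ there is a closed $k$-dimensional data manifold in $\R^d$, with two classes, such that $\limsup_{\epsilon\uparrow1}G(\epsilon)\le2^{k/2}+\xi$.
\end{theorem}

The example is built from two spheres in orthogonal subspaces, so its contact set is large. This feature is necessary for a bounded gap. Call $\M$ \emph{nondegenerate} if, at every closest pair $(p,p')\in\M_i\times\M_j$ of points from different classes, the function $|x-y|^2$ on $\M_i\times\M_j$ has positive definite Hessian.

\begin{theorem}
\label{thm:generic}
Let $\M$ be closed. Then $N_\cL(\epsilon)\in\Theta(\eta^{-k/2})$, and the following hold.
\begin{enumerate}
\item If $\vol\Gamma=0$, then $G(\epsilon)\to\infty$.
\item If $\M$ is nondegenerate, then $N_\nn(\epsilon)\in\mathcal{O}(\log(1/\eta))$.
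\end{enumerate}
The nondegenerate embeddings of $\M$ in $\R^d$ are open and dense in the $C^2$ topology.
\end{theorem}

Thus nearest neighbors needs dense samples only near the places where the classes are closest, while $\cL$ always needs them on a region of positive volume.

\section{Fixed Radii, Random Samples and Other Norms}
\label{sec:ext}
The rate of convergence in \eqref{eq:main} depends on $\M$. A bound on the reach gives an explicit inequality at every attack radius. Here the \emph{reach} of a class $\M_i$ is the supremum of the $\tau$ such that every point at distance less than $\tau$ from $\M_i$ has a unique nearest point on $\M_i$.

\begin{theorem}
\label{thm:fixed}
Let $\M$ be closed, and suppose each class has reach at least $\tau\ge4$. Then for every $\epsilon\in[0,1)$,
\[
G(\epsilon)\ \ge\ \frac{1}{e\,(k\ln(2k)+2)}\left(2\,\frac{\tau-\epsilon}{\tau+\epsilon}\right)^{k/2}.
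\]
\end{theorem}

The quantity in parentheses is at least $6/5$ and tends to $2$ as $\tau\to\infty$. The bound does not depend on the volume, the codimension or the number of classes.

Training sets are usually drawn at random rather than designed. The factor $2^{k/2}$ persists for every continuous positive sampling density.

\begin{theorem}
\label{thm:random}
Let $\M$ be closed, and let $X$ consist of $n$ independent draws from a distribution $\mu$ with a continuous positive density on $\M$. There is a constant $c_\mu>0$ such that, with $n_\epsilon=c_\mu\eta^{-k/2}\ln(1/\eta)$, the following hold for every fixed $\gamma\in(0,1)$ as $\epsilon\uparrow1$.
\begin{enumerate}
\item If $n\le(1-\gamma)\,n_\epsilon$, the probability that $X$ suffices for $\cL$ tends to $0$.
\item If $n\ge(1+\gamma)\,2^{-k/2}n_\epsilon$, the probability that $X$ is safe tends to $1$.
\end{enumerate}
\end{theorem}

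Next we allow any norm, used for the attack, for both learners and for the normalization of Section~\ref{sec:geom}. The caps need not resemble ellipsoids, and our conclusion is weaker in form: it bounds the gap on average over scales.

\begin{theorem}
\label{thm:norms}
Let $\M$ be closed, fix any norm on $\R^d$, and let $\epsilon_j=1-(j+1)2^{-j}$. Then
\[
\limsup_{\epsilon\uparrow1}G(\epsilon)\ \ge\ \liminf_{J\to\infty}\Big(\prod_{j=1}^JG(\epsilon_j)\Big)^{1/J}\ \ge\ 2^{k/2}.
\]
If the unit ball is a polytope, as it is for $\|\cdot\|_1$ and $\|\cdot\|_\infty$, then $2^{k/2}$ can be replaced by $2^k$.
\end{theorem}

Finally, some smoothness is needed for any universal exponential gap.

\begin{prop}
\label{prop:lip}
For every $k$ there are two disjoint Lipschitz $k$-spheres in Euclidean $\R^{k+1}$ for which $G(\epsilon)\le k+2$ for all $\epsilon\in[0,1)$.
\end{prop}

\section{Conclusions}
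The factor $2^{k/2}$, first found on parallel planes, is exactly the smallest asymptotic advantage that nearest neighbors can have over the ball-based learner on closed smooth $k$-manifolds. On a generic manifold the advantage is unbounded. Like the theorem they extend, these results concern what correctness on balls guarantees. A particular trained network may do better through its inductive bias.

Two questions remain. Our extremal example has a disconnected class and needs $d\ge2k+2$, and we have not determined the best constant for connected classes or in lower codimension. We also do not know whether \eqref{eq:main} holds with a lower limit in every norm.

\begin{thebibliography}{99}
\small
\bibitem[Amenta and Bern(1999)]{Amenta99} N.~Amenta and M.~Bern. Surface reconstruction by Voronoi filtering. \emph{Discrete Comput. Geom.}, 22, 1999.
\bibitem[Bhattacharjee and Chaudhuri(2020)]{Bhattacharjee20} R.~Bhattacharjee and K.~Chaudhuri. When are non-parametric methods robust? In \emph{ICML}, 2020.
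\bibitem[Dumitrescu and Tkadlec(2021)]{Dumitrescu21} A.~Dumitrescu and J.~Tkadlec. Piercing all translates of a set of axis-parallel rectangles. arXiv:2106.07459, 2021.
\bibitem[Federer(1959)]{Federer59} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
\bibitem[Flores-Velazco and Mount(2020)]{Flores20} A.~Flores-Velazco and D.~M. Mount. Coresets for the nearest-neighbor rule. arXiv:2002.06650, 2020.
\bibitem[Goodfellow et~al.(2015)]{Goodfellow15} I.~Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.
\bibitem[Gottlieb et~al.(2014)]{Gottlieb14} L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368, 2014.
\bibitem[Gruber(1993)]{Gruber93} P.~M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. \emph{Forum Math.}, 5, 1993.
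\bibitem[Hagai and Weiss(2024)]{Hagai24} A.~Hagai and Y.~Weiss. On adversarial training and the 1 nearest neighbor classifier. arXiv:2404.06313, 2024.
\bibitem[Janson(1986)]{Janson86} S.~Janson. Random coverings in several dimensions. \emph{Acta Math.}, 156, 1986.
\bibitem[Khoury and Hadfield-Menell(2018)]{Khoury18} M.~Khoury and D.~Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525, 2018.
\bibitem[Khoury and Hadfield-Menell(2019)]{Khoury19} M.~Khoury and D.~Hadfield-Menell. Adversarial training with Voronoi constraints. arXiv:1905.01019, 2019.
\bibitem[Kolmogorov and Tikhomirov(1959)]{Kolmogorov59} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Madry et~al.(2018)]{Madry18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
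\bibitem[Morris et~al.(2026)]{Morris26} R.~Morris, R.~Murray, and K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
\bibitem[Prach and Lampert(2024)]{Prach24} B.~Prach and C.~H. Lampert. Intriguing properties of robust classification. arXiv:2412.04245, 2024.
\bibitem[Reznikov and Saff(2016)]{Reznikov16} A.~Reznikov and E.~B. Saff. The covering radius of randomly distributed points on a manifold. \emph{Int. Math. Res. Not.}, 2016.
\bibitem[Rogers(1957)]{Rogers57} C.~A. Rogers. A note on coverings. \emph{Mathematika}, 4, 1957.
\bibitem[Schneider(1981)]{Schneider81} R.~Schneider. Zur optimalen Approximation konvexer Hyperfl\"achen durch Polyeder. \emph{Math. Ann.}, 256, 1981.
\bibitem[Szegedy et~al.(2014)]{Szegedy14} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.
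\bibitem[Wang et~al.(2018)]{Wang18} Y.~Wang, S.~Jha, and K.~Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. In \emph{ICML}, 2018.
\bibitem[Zhang et~al.(2026)]{Zhang26} Y.~Zhang, J.~Peng, and Y.~Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\end{thebibliography}

\appendix

\section{Omitted Proofs}
\label{sec:proofs}
Let $\Nor_i$ be the set of pairs $w=(p,\nu)$ such that $p\in\M_i$, $|\nu|=1$, and $\ip{\nu}{v}\le0$ for all $v$ in the tangent cone of $\M_i$ at $p$. This cone is $T_p\M$ at an interior point and the inward half of $T_p\M$ at a boundary point. The set $\Nor_i$ is compact. If $p$ is a nearest point of $\M_i$ to $q\notin\M_i$, then $q=p+t\nu$ with $(p,\nu)\in\Nor_i$ and $t=\dist(q,\M_i)$.

We call $p$ the \emph{base point} of $w$, and we call $w$ \emph{perpendicular} if $\nu\perp T_p\M$. A pair that is not perpendicular has $p\in\partial\M$ and $\nu\perp T_p\partial\M$. By Taylor's theorem and compactness there is $\kappa\ge0$ such that
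\begin{equation}
\label{eq:kappa}
2|\ip{\nu}{x-p}|\le\kappa|x-p|^2\qquad\text{for all perpendicular }(p,\nu)\in\Nor_i\text{ and all }x\in\M_i .
\end{equation}
For $\delta\le1$, a ball of radius $\delta$ centered on $\M_i$ meets $\M_i$ in volume $\Theta(\delta^k)$. Taking a maximal $\delta$-separated subset therefore shows that
\begin{equation}
\label{eq:net}
\text{every $A\subset\M_i$ contains a $\delta$-cover of itself of size } \mathcal{O}\big(\delta^{-k}\vol(A^\delta\cap\M_i)\big),
\end{equation}
with a constant that depends only on $\M$. Both facts also apply to $\partial\M_i$, in dimension $k-1$.

\subsection{Proof of Theorem~\ref{thm:universal}}
We first reduce both sampling problems to the problem of meeting a family of caps, and then determine how that problem scales.

\begin{lemma}
\label{lem:stable}
Let $(p,\nu)\in\Nor_i$, and let $\alpha<\alpha'$ be real numbers. Suppose that $2\ip{\nu}{x-p}\le\alpha|x-p|^2$ for all $x\in\M_i$. Then all pairs in a neighborhood of $(p,\nu)$ in $\Nor_i$ satisfy the same condition with $\alpha'$ in place of $\alpha$.
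\end{lemma}
\begin{proof}
Otherwise there are $(p_m,\nu_m)\to(p,\nu)$ in $\Nor_i$ and $x_m\to x$ in $\M_i$ with $2\ip{\nu_m}{x_m-p_m}>\alpha'|x_m-p_m|^2$. The hypothesis forces $x=p$. Let $\phi$ be a $C^2$ parametrization of a neighborhood of $p$ by a ball or half-ball centered at $0$, with $\phi(0)=p$. Write $p_m=\phi(u_m)$ and $x_m=\phi(u_m+t_mv_m)$, where $|v_m|=1$ and $0<t_m\to0$. Pass to a subsequence on which $v_m\to v$. Taylor's theorem gives
\[
\frac{2}{t_m}\ip{\nu_m}{D\phi(u_m)v_m}+\ip{\nu}{D^2\phi(0)(v,v)}\ \ge\ \alpha'|D\phi(0)v|^2-o(1).
\]
The first term is nonpositive, because $D\phi(u_m)v_m$ lies in the tangent cone at $p_m$. It is also bounded below, by the same inequality. Hence
\[
\ip{\nu}{D^2\phi(0)(v,v)}\ge\alpha'|D\phi(0)v|^2\qquad\text{and}\qquad\ip{\nu}{D\phi(0)v}=0 .
\]
For at least one choice of sign, $\phi(\pm tv)$ is defined for small $t>0$. The hypothesis along this curve gives $\ip{\nu}{D^2\phi(0)(v,v)}\le\alpha|D\phi(0)v|^2$, a contradiction.
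\end{proof}

For $w=(p,\nu)\in\Nor_i$ and $s>0$, define the function $\psi_w$ and the \emph{cap} $K(w,s)$ by
\[
\psi_w(x)=|x-p-\nu|^2-1=|x-p|^2-2\ip{\nu}{x-p},\qquad K(w,s)=\{x\in\M_i:\psi_w(x)\le s\}.
\]
For $W\subset\Nor_i$, let $H(W,s)$ be the smallest size of a set that meets $K(w,s)$ for every $w\in W$.

Let $\Sigma_i$ be the compact set of \emph{contact pairs}, those $(p,\nu)\in\Nor_i$ with $p+2\nu\in\M\setminus\M_i$. The base points of the contact pairs make up $\Gamma$, which is nonempty. A contact pair satisfies $|x-p-2\nu|\ge2$ for all $x\in\M_i$, that is, $2\ip{\nu}{x-p}\le\frac12|x-p|^2$. By Lemma~\ref{lem:stable} with $\alpha'=3/4$, there is an open set $O_i\supset\Sigma_i$ in $\Nor_i$ whose closure $W_i$ satisfies
\begin{equation}
\label{eq:growth}
\psi_w(x)\ge\tfrac14|x-p|^2\qquad\text{for all } w=(p,\nu)\in W_i\text{ and }x\in\M_i .
\end{equation}
We take $O_i=\emptyset$ if $\Sigma_i=\emptyset$. By \eqref{eq:growth}, each cap $K(w,s)$ with $w\in W_i$ lies within $2\sqrt s$ of its base point.

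\begin{lemma}
\label{lem:reduce}
Put $s_\cL=2\eta+\eta^2$ and $s_\nn=4\eta/(1+4\eta)$. There is $\lambda>0$, independent of $\epsilon$, such that the following hold.
\begin{enumerate}
\item If $X$ suffices for $\cL$, then $X_i$ meets $K(w,s_\cL)$ for all $i$ and all $w\in W_i$.
\item If each $X_i$ is a $\lambda$-cover of $\M_i$ and meets $K(w,s_\nn)$ for all $w\in W_i$, then $X$ is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), some $x\in X_i$ is within $1$ of $p+\epsilon\nu$, and hence within $1+\eta$ of $p+\nu$.

For (2), put $g_i(q)=\dist(q,\M\setminus\M_i)$. For $(p,\nu)\in\Nor_i$ and $t\in[0,1]$ we have $g_i(p+t\nu)\ge2-t\ge t$. If $g_i(p+t\nu)=t$, then $t=1$ and some $y$ in another class has $|y-p-\nu|=1$. Since $|y-p|\ge2$, this forces $y=p+2\nu$, so $(p,\nu)\in\Sigma_i$. By compactness there is $\lambda\in(0,1)$ such that $g_i(p+t\nu)>t+\lambda$ on $(\Nor_i\setminus O_i)\times[0,1]$, for every $i$.

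Let $q\in\M_i^\epsilon$. If $q\in\M_i$, then $\dist(q,X_i)\le\lambda<g_i(q)$. Otherwise write $q=p+t\nu$ with $w=(p,\nu)\in\Nor_i$ and $0<t\le\epsilon$. If $w\notin O_i$, then $\dist(q,X_i)\le t+\lambda<g_i(q)$. If $w\in O_i$, take $x\in X_i\cap K(w,s_\nn)$ and put $u=1-t\ge\eta$. By \eqref{eq:growth},
\[
|x-q|^2=t^2+t\,\psi_w(x)+u|x-p|^2\le t^2+(1+3u)\frac{4\eta}{1+4\eta}<t^2+4u=(2-t)^2\le g_i(q)^2 .\qedhere
\]
\end{proof}

The next lemma is the flat model of the cap problem. The sets $E_a$ in it are arbitrary compact sets. They may overlap, and their boundaries may have positive volume.

\begin{lemma}
\label{lem:flat}
Let $E_1,\dots,E_m\subset\R^k$ be compact, and let $D_1,\dots,D_m$ be solid ellipsoids centered at $0$. Let $P(\delta)$ be the smallest size of a set that meets $u+\delta D_a$ for all $a$ and all $u\in E_a$. Then $\delta^kP(\delta)$ has a finite limit as $\delta\to0$.
\end{lemma}
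\begin{proof}
For $F\subset\{1,\dots,m\}$, let $b_F(\ell)$ be the smallest size of a set that meets $u+D_a$ for all $a\in F$ and $u\in[0,\ell]^k$. Tiling gives $b_F(\ell')\le\lceil\ell'/\ell\rceil^kb_F(\ell)$. So $b_F(\ell)/\ell^k$ converges to its infimum $\theta_F$ as $\ell\to\infty$.

Tile $\R^k$ by closed cubes $R$ of side $\ell$. Put $F(R)=\{a:E_a\cap R\ne\emptyset\}$ and $S(\ell)=\sum_R\theta_{F(R)}\ell^k$, a sum with finitely many nonzero terms. Treating each cube separately gives $P(\delta)\le\sum_Rb_{F(R)}(\ell/\delta)$. Therefore
\begin{equation}
\label{eq:upperS}
\limsup_{\delta\to0}\delta^kP(\delta)\le S(\ell)<\infty .
\end{equation}

For the other direction, fix $\gamma>0$, and choose $\rho>0$ so that every $D_a$ contains the ball of radius $\rho$ about $0$. Put $\sigma=\gamma\rho\delta$. Let $U_a$ be the union of the cubes that meet $E_a$, and let $Y_a$ be a maximal $\sigma$-separated subset of $U_a\setminus E_a^\sigma$. The open balls of radius $\sigma/2$ about the points of $Y_a$ are disjoint and lie in $U_a^\sigma\setminus E_a$. Hence
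\[
\limsup_{\delta\to0}\delta^k|Y_a|\le c_\gamma\vol(U_a\setminus E_a),
\]
where $c_\gamma$ does not depend on $\ell$.

Let $Y$ be a set of size $P(\delta)$ as in the statement. Every $u\in U_a$ is within $\sigma$ of $E_a$ or of $Y_a$. In both cases $Y\cup Y_a$ meets $u+(1+\gamma)\delta D_a$. Now shrink each cube $R$ to the concentric cube $R'$ of side $\ell'<\ell$. For small $\delta$, the ellipsoids $u+(1+\gamma)\delta D_a$ with $u\in R'$ lie in the interior of $R$. Different cubes thus use different points, and
\[
P(\delta)+\sum_a|Y_a|\ \ge\ \sum_Rb_{F(R)}\Big(\frac{\ell'}{(1+\gamma)\delta}\Big).
\]
Multiply by $\delta^k$, let $\delta\to0$ and then $\ell'\uparrow\ell$, and apply \eqref{eq:upperS}. This gives
\[
\liminf_{\delta\to0}\delta^kP(\delta)\ \ge\ (1+\gamma)^{-k}\limsup_{\delta\to0}\delta^kP(\delta)-c_\gamma\sum_a\vol(U_a\setminus E_a).
\]
The last sum tends to $0$ as $\ell\to0$, because each $E_a$ is compact. Finally let $\gamma\to0$.
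\end{proof}

\begin{lemma}
\label{lem:limit}
Let $A\subset\R^d$ be a compact $C^2$ manifold of dimension $k\ge1$, and define pairs and caps with $A$ in place of $\M_i$. Let $W$ be a compact set of perpendicular pairs that satisfies \eqref{eq:growth}. Then $s^{k/2}H(W,s)$ has a finite limit as $s\to0$. The limit is positive if the set of base points of $W$ has positive volume.
\end{lemma}
\begin{proof}
By \eqref{eq:kappa}, any $\sqrt{s/(1+\kappa)}$-cover of the base points by points of $A$ meets all the caps. So $s^{k/2}H(W,s)$ is bounded as $s\to0$. Conversely, a set that meets all the caps is a $2\sqrt s$-cover of the base points, which gives the claim about positivity. It remains to prove convergence.

Fix $\gamma>0$. Choose disjoint compact sets $A_1,\dots,A_J$, each inside a chart of the interior of $A$, such that the closure of $A\setminus\bigcup_jA_j$ has volume less than $\gamma$. (Small closed balls will do, by Vitali's covering theorem.) Let $W^j$ consist of the pairs of $W$ based in $A_j$. For small $s$, caps from different $W^j$ are disjoint. Using \eqref{eq:net} for the remaining base points, we get
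\begin{equation}
\label{eq:split}
\sum_jH(W^j,s)\ \le\ H(W,s)\ \le\ \sum_jH(W^j,s)+c\gamma s^{-k/2}
\end{equation}
for small $s$, with $c$ independent of $\gamma$.

Let $\phi$ parametrize the chart that contains $A_j$. For $w=(\phi(u),\nu)\in W^j$, perpendicularity gives
\begin{equation}
\label{eq:taylor}
\psi_w(\phi(u+v))=Q_w(v)+o(|v|^2),\qquad Q_w(v)=|D\phi(u)v|^2-\ip{\nu}{D^2\phi(u)(v,v)},
\end{equation}
uniformly in $w$. The form $Q_w$ is continuous in $w$, and it is positive definite by \eqref{eq:growth}. Write $W^j$ as a finite union of compact pieces, such that on the $a$-th piece $Q_w$ is within a factor $1+\gamma$ of a fixed positive definite form $Q_a$. Put $D_a=\{Q_a\le1\}$. For small $s$ the caps lie in the chart, and every $w$ in the $a$-th piece satisfies
\begin{equation}
\label{eq:sandwich}
u+(1+\gamma)^{-1}\sqrt s\,D_a\ \subset\ \phi^{-1}(K(w,s))\ \subset\ u+(1+\gamma)\sqrt s\,D_a .
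\end{equation}
Let $E_a$ be the set of coordinates $u$ of the base points of that piece. In the notation of Lemma~\ref{lem:flat},
\[
P\big((1+\gamma)\sqrt s\big)\le H(W^j,s)\le P\big(\sqrt s/(1+\gamma)\big).
\]
Applying Lemma~\ref{lem:flat} for each $j$ and using \eqref{eq:split}, we obtain
\[
\limsup_{s\to0}s^{k/2}H(W,s)\le(1+\gamma)^{2k}\liminf_{s\to0}s^{k/2}H(W,s)+c\gamma .
\]
Now let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Put $H(s)=\sum_iH(W_i,s)$. Lemma~\ref{lem:reduce} gives
\begin{equation}
\label{eq:twoscales}
N_\cL(\epsilon)\ge H(s_\cL),\qquad N_\nn(\epsilon)\le H(s_\nn)+\mathcal{O}(1),\qquad s_\cL\sim2\eta,\qquad s_\nn\sim4\eta .
\end{equation}

Suppose first that some contact pair is perpendicular. This is so whenever $\Gamma\not\subset\partial\M$. Let $W_i^\perp$ be the compact set of perpendicular pairs in $W_i$. The other pairs are perpendicular pairs of $\partial\M_i$. By \eqref{eq:kappa} and \eqref{eq:net} for $\partial\M_i$, their caps can all be met by $\mathcal{O}(s^{-(k-1)/2})$ points. Thus $H(W_i,s)=H(W_i^\perp,s)+o(s^{-k/2})$. The perpendicular pairs form a sphere bundle over $\M_i$, and its projection is an open map. So for some $i$ the base points of $W_i^\perp$ contain a nonempty open subset of $\M_i$. By Lemma~\ref{lem:limit}, $s^{k/2}H(s)$ converges to some $c_\M\in(0,\infty)$. With \eqref{eq:twoscales} this proves (1), and it proves (2) in this case.

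Suppose now that no contact pair is perpendicular. For $k=1$, claim (2) follows from $G\ge1$, so let $k\ge2$. The perpendicular pairs form a closed set, so we may choose the $O_i$ small enough that $W_i$ contains none of them. All base points then lie in $\partial\M_i$. Let $\chi:\partial\M_i\times[0,1]\to\M_i$ be a $C^1$ collar with $\chi(y,0)=y$. For $w=(p,\nu)\in W_i$, the $t$-derivative of $\psi_w(\chi(y,t))$ at $(y,t)=(p,0)$ equals $-2\ip{\nu}{\partial_t\chi(p,0)}$. This is positive because $w$ is not perpendicular. By compactness the derivative stays positive within a fixed distance of $(p,0)$, uniformly in $w$.

It follows that, for small $s$, the caps lie in the collar and $\chi(y,t)\in K(w,s)$ implies $y\in K(w,s)$. Hence $H(W_i,s)$ is unchanged if we use only points of $\partial\M_i$. The pairs of $\Nor_i$ over the boundary form a hemisphere bundle, so the base points of $O_i$ form an open subset of $\partial\M_i$, nonempty for some $i$. Lemma~\ref{lem:limit} with $A=\partial\M_i$ shows that $s^{(k-1)/2}H(s)$ has a positive finite limit. Now (2) follows from \eqref{eq:twoscales}.
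\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Let $\mathcal{N}(\delta)$ be the smallest size of a $\delta$-cover of the unit sphere $S^k$ by its own points. The outward normals of $S^k$ have $\psi_w(x)=2|x-p|^2$, so Lemma~\ref{lem:limit} recovers the classical fact that $\mathcal{N}(\delta)\sim c_k\delta^{-k}$ for some $c_k>0$.

Consider a round $k$-sphere $T$ with center $o$ and radius $R$. Let the projection of a point $q$ to the affine hull of $T$ be $o+\sigma u$, with $\sigma\ge0$ and $|u|=1$. For $o+Ru'\in T$ we have
\[
|q-o-Ru'|^2=\dist(q,T)^2+\sigma R|u-u'|^2 .
\]
So the part of $T^\epsilon$ where $\sigma\le\sigma_0$ can be covered by
\begin{equation}
\label{eq:sphere}
\mathcal{N}\Big(\sqrt{(1-\epsilon^2)/(\sigma_0R)}\Big)\sim c_k\Big(\frac{\sigma_0R}{2\eta}\Big)^{k/2}
\end{equation}
unit balls centered on $T$. The choice $\sigma_0=R+1$ covers all of $T^\epsilon$.

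\emph{The manifold.} Fix $\gamma\in(0,1)$. Take $a\in(0,1/4)$ so small that $b=\sqrt{4-a^2}$ satisfies $(1+\gamma)b/2\ge1+4a$. In two orthogonal $(k+1)$-dimensional subspaces of $\R^d$, let $S$ and $\M_2$ be the spheres about the origin of radii $b$ and $a$. Every point of $S$ is at distance exactly $2$ from every point of $\M_2$.

Each point of the compact shell $Z=\{1+4a\le|q|\le3\}$ is within $1-2a$ of a point of norm at least $2+2a$. Hence there are distinct points $z_1,\dots,z_m$ of norm at least $2+2a$ whose unit balls cover $Z$. For small $\rho\le a/2$, choose disjoint round $k$-spheres $T_j\ni z_j$ of radius $\rho$, and set $\M_1=S\cup T_1\cup\dots\cup T_m$. Points of $T_j$ have norm at least $2+a$. They are therefore at distance at least $2$ from $\M_2$ and at least $a$ from $S$. In particular $\dist(\M_1,\M_2)=2$.

\emph{Upper bound for $\cL$.} The points of $S^\epsilon$ with $\sigma\ge(1+\gamma)b/2$ lie in $Z$, and the $m$ samples $z_j$ cover them. Apply \eqref{eq:sphere} to the rest of $S^\epsilon$, to $\M_2^\epsilon$ and to each $T_j^\epsilon$. This gives
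\[
N_\cL(\epsilon)\le\frac{c_k+o(1)}{(2\eta)^{k/2}}\left[\Big(\frac{(1+\gamma)b^2}{2}\Big)^{k/2}+\big(a(1+a)\big)^{k/2}+m\big(\rho(1+\rho)\big)^{k/2}\right].
\]

\emph{Lower bound for nearest neighbors.} Suppose $X$ suffices for nearest neighbors. It contains some $y\in\M_2$. For $p\in S$, the point $q=(1-\frac\epsilon2)p+\frac\epsilon2y$ lies in $\M_1^\epsilon$ and is at distance $2-\epsilon$ from $y$. So some $x\in X_1$ satisfies
\[
(2-\epsilon)^2>|x-q|^2=\big(1-\tfrac\epsilon2\big)|x-p|^2+\tfrac\epsilon2|x-y|^2-\epsilon(2-\epsilon)\ge\tfrac12|x-p|^2+\epsilon^2 ,
\]
where we used $|x-y|\ge2$. Thus $|x-p|^2<8\eta$, which forces $x\in S$ once $8\eta<a^2$. Hence
\[
N_\nn(\epsilon)\ge\mathcal{N}\big(\sqrt{8\eta}/b\big)\sim c_k\big(b^2/(8\eta)\big)^{k/2}.
\]
Dividing the two bounds, we find
\[
\limsup_{\epsilon\uparrow1}G(\epsilon)\le\big(2(1+\gamma)\big)^{k/2}+\Big(\frac{4a(1+a)}{b^2}\Big)^{k/2}+m\Big(\frac{4\rho(1+\rho)}{b^2}\Big)^{k/2}.
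\]
Choose $\gamma$ small, then $a$ small, which fixes $m$, and finally $\rho$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
Let $q\in\M_i^\epsilon$ have nearest point $p\in\M_i$, at distance $t\le\epsilon$. By \eqref{eq:kappa}, $|q-x|^2\le t^2+(1+\kappa)|x-p|^2$ for $x\in\M_i$. So a $\sqrt{\eta/(1+\kappa)}$-cover of each class suffices for $\cL$. Together with Theorem~\ref{thm:universal}, this gives $N_\cL\in\Theta(\eta^{-k/2})$.

For $p\in\M_i$ put $\Delta(p)=\dist(p,\M\setminus\M_i)-2$, a continuous nonnegative function with zero set $\Gamma$. The other classes are at distance at least $2+\Delta(p)-t$ from $q$, and
\[
(2+\Delta-t)^2-t^2=(2+\Delta)(2+\Delta-2t)\ge2\Delta+4\eta .
\]
Therefore $X$ is safe if every $p\in\M$ has a sample $x$ of its own class with
\begin{equation}
\label{eq:adaptive}
(1+\kappa)|x-p|^2<2\Delta(p)+4\eta .
\end{equation}

For (1), fix $\theta>0$. In each class, cover $\{\Delta\le\theta\}$ at radius $\sqrt{\eta/(1+\kappa)}$ and the rest at radius $\sqrt{\theta/(1+\kappa)}$. Then \eqref{eq:adaptive} holds, and \eqref{eq:net} gives $\limsup\eta^{k/2}N_\nn\le c\vol\{\Delta\le\theta\}$, with $c$ independent of $\theta$. The right side tends to $c\vol\Gamma=0$ as $\theta\to0$.

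For (2), nondegenerate closest pairs are isolated, so $\Gamma$ is finite. Taylor's theorem near these pairs, and compactness away from them, give $\Delta(p)\ge c'\dist(p,\Gamma)^2$ for some $c'>0$. Split each class into $A_0=\{\Delta\le\eta\}$ and $A_j=\{2^{j-1}\eta<\Delta\le2^j\eta\}$ for $j\ge1$. Only $\mathcal{O}(\log(1/\eta))$ of these sets are nonempty. In $A_j$ take a maximal $\delta_j$-separated set, where $\delta_j=\sqrt{2^j\eta/(1+\kappa)}$. The union of these sets satisfies \eqref{eq:adaptive}. Since $A_j$ lies within $\mathcal{O}(\delta_j)$ of the finite set $\Gamma$, each of them has $\mathcal{O}(1)$ points, uniformly in $j$ and $\eta$.

Nondegeneracy is invariant under scaling, so in the last claim we may ignore the normalization. After a $C^2$-small change of a nondegenerate embedding, every closest pair lies near an old closest pair, and the coordinate Hessian remains positive definite there. This proves openness.

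For density, take a closest pair $p\in\M_i$ and $p'=p+2\nu\in\M_j$. Move each $x\in\M_i$ by $te^{-|x-p|^2}\nu$ and each $y\in\M_j$ by $-te^{-|y-p'|^2}\nu$, where $t>0$ is small. The new distance between $x$ and $y$ is at least
\[
2-te^{-|x-p|^2}-te^{-|y-p'|^2},
\]
with equality at $(p,p')$, where it is $2-2t$. Every other pair of classes remains at distance at least $2-t$. The displayed lower bound has a unique minimum at $(p,p')$, with positive definite Hessian. So the new embedding has a single closest pair, and that pair is nondegenerate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
We use Theorem 4.18 of \citet{Federer59}: a closed submanifold of reach at least $\tau$ satisfies $\dist(y-x,T_x)\le|y-x|^2/(2\tau)$ for all its points $x,y$, where $T_x$ is the tangent space at $x$. In particular its second fundamental form has norm at most $1/\tau$. For $(p,\nu)\in\Nor_i$, $x\in\M_i$ and $t\ge0$ it follows that
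\[
t^2+(1-t/\tau)|x-p|^2\le|x-p-t\nu|^2\le t^2+(1+t/\tau)|x-p|^2 .
\]
Put
\[
\delta_\cL^2=\frac{1-\epsilon^2}{1-\epsilon/\tau},\qquad\delta_\nn^2=\frac{4\eta}{1+\epsilon/\tau}.
\]
Both are at most $4\eta$. If $X$ suffices for $\cL$, the left inequality with $t=\epsilon$ shows that $X_i$ is a $\delta_\cL$-cover of $\M_i$. If every point of every $\M_i$ is at distance less than $\delta_\nn$ from $X_i$, the right inequality shows that $X$ is safe, because $\epsilon^2+4\eta=(2-\epsilon)^2$.

\emph{Volumes of balls.} We follow the usual proof of the monotonicity formula. Fix $p\in\M_i$. Let $r(x)=|x-p|$ on $\M_i$, let $V(\delta)=\vol\{r\le\delta\}$, and put $s=\delta^2/(4\tau^2)<1$. The component of $x-p$ normal to $\M_i$ at $x$ has length at most $r^2/(2\tau)$. The trace $\mathbf{H}$ of the second fundamental form has length at most $k/\tau$. So on $\{0<r\le\delta\}$ we have $1-s\le|\nabla r|^2\le1$, and the Laplacian of $r^2/2$, which equals $k+\ip{\mathbf{H}}{x-p}$, lies between $k(1-2s)$ and $k(1+2s)$. The integral of this Laplacian over $\{r\le\delta\}$ is $\delta\int_{r=\delta}|\nabla r|$, and the coarea formula gives $V'(\delta)=\int_{r=\delta}|\nabla r|^{-1}$. Therefore
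\[
k(1-2s)\le\frac{\delta V'(\delta)}{V(\delta)}\le k\,\frac{1+2s}{1-s}.
\]
As $\delta\to0$, the ratio $V(\delta)/\delta^k$ tends to the volume $\omega_k$ of the unit $k$-ball. Integrating, with $d\delta/\delta=ds/(2s)$, gives $e^{-ks}\le V(\delta)/(\omega_k\delta^k)\le(1-s)^{-3k/2}$. With $\zeta=\eta/\tau^2$ we conclude that
\begin{equation}
\label{eq:volume}
(1-\zeta)^k\le\frac{V(\delta)}{\omega_k\delta^k}\le(1-\zeta)^{-3k/2}\qquad\text{whenever }\delta^2\le4\eta .
\end{equation}
In particular $N_\cL\ge(1-\zeta)^{3k/2}\vol\M/(\omega_k\delta_\cL^k)$.

\emph{A thin cover.} We use the method of \citet{Rogers57}. Put $\sigma=\delta_\nn/(k+1)$ and
\[
m_i=\frac{\vol\M_i}{\omega_k(k\sigma)^k(1-\zeta)^k}\ge1 .
\]
By \eqref{eq:volume}, a maximal subset $Y\subset\M_i$ with pairwise distances at least $\sigma$ has at most $(2k)^km_i$ points. Draw $\lceil m_ik\ln(2k)\rceil$ independent uniform points of $\M_i$. A given $y\in Y$ is farther than $k\sigma$ from all of them with probability at most $(2k)^{-k}$. So for some outcome there are at most $m_i$ such points $y$, and we add them to the sample. Every point of $\M_i$ is now at distance less than $\delta_\nn$ from a sample, and we have used at most $m_i(k\ln(2k)+2)$ points. Since $(1+1/k)^k\le e$,
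\[
N_\nn\le e\,(k\ln(2k)+2)\,\frac{\vol\M}{\omega_k\delta_\nn^k(1-\zeta)^k}.
\]
Dividing the two bounds gives
\[
e\,(k\ln(2k)+2)\,G(\epsilon)\ge\left(\frac{4}{1+\epsilon}\cdot\frac{\tau-\epsilon}{\tau+\epsilon}\,(1-\zeta)^5\right)^{k/2}.
\]
To finish, note that $(1-\zeta)^5\ge1-5\eta/16\ge1-\eta/2=(1+\epsilon)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
Let $O=\bigcup_iO_i$ and $W=\bigcup_iW_i$. By \eqref{eq:growth} and \eqref{eq:taylor},
\[
\mu(K(w,s))=(\beta(w)+o(1))\,s^{k/2}\qquad\text{uniformly on $W$ as }s\to0 .
\]
Here $\beta(w)$ is the volume of $\{Q_w\le1\}$ times the coordinate density of $\mu$ at the base point, so $\beta$ is continuous and positive. Let $\beta_0=\min_W\beta$, and define $c_\mu$ by
\[
n_\epsilon=\frac{(k/2)\ln(1/\eta)}{\beta_0\,(2\eta)^{k/2}} .
\]

For (1), take $s=s_\cL$, and choose $\xi>0$ with $(1-\gamma)(1+2\xi)<1$. The set $\{w\in O:\beta(w)<(1+\xi)\beta_0\}$ is open, and it is nonempty because $W$ is the closure of $O$. Its base points form an open subset of $\M$, which contains $\Omega(s^{-k/2})$ points at pairwise distances greater than $4\sqrt s$. This gives $\Omega(\eta^{-k/2})$ disjoint caps, each of mass at most $(1+2\xi)\beta_0s^{k/2}$ for small $s$. Each of them misses $X$ with probability at least $\eta^{(k/2)(1-\gamma)(1+2\xi)+o(1)}$. So the expected number of empty caps tends to infinity. For disjoint caps the events of being empty are pairwise negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality some cap is empty with probability tending to $1$. Now apply Lemma~\ref{lem:reduce}(1).

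For (2), take $s=s_\nn$, and choose $\xi>0$ with $(1+\gamma)(1+\xi)^{-3k}>1$. Cover $W$ by finitely many compact pieces on which \eqref{eq:sandwich} holds with $\xi$ in place of $\gamma$. In each chart take a cubic grid whose mesh is a sufficiently small constant times $\sqrt s$, and let $u'$ be a grid point nearest to $u$. Then $K(w,s)$ contains the test set $\phi(u'+(1+\xi)^{-2}\sqrt s\,D_a)$. Only $\mathcal{O}(s^{-k/2})$ test sets arise. By the right inclusion in \eqref{eq:sandwich}, each has mass at least $((1+\xi)^{-3k}-o(1))\beta_0s^{k/2}$. The probability that some test set misses $X$ is therefore at most
\[
\mathcal{O}(\eta^{-k/2})\cdot\eta^{(k/2)(1+\gamma)(1+\xi)^{-3k}-o(1)}\to0 .
\]
Also, each $X_i$ is a $\lambda$-cover of $\M_i$ with probability tending to $1$. Now apply Lemma~\ref{lem:reduce}(2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norms}}
\begin{proof}
Let $\eta<\eta'<2\eta$ with $\eta'\le1$, and suppose $X$ suffices for $\cL$ at attack radius $1-\eta'$. In the given norm, every $q\in\M_i^{1-\eta}$ is within $\eta'-\eta$ of $\M_i^{1-\eta'}$, and hence within $1+\eta'-\eta<1+\eta$ of $X_i$. The other classes are at distance at least $1+\eta$ from $q$. So $X$ is safe at attack radius $1-\eta$.

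The numbers $\eta_j=1-\epsilon_j$ satisfy $\eta_1=1$ and $\eta_{j-1}/\eta_j=2j/(j+1)\in(1,2)$ for $j\ge2$. Thus $N_\nn(\epsilon_j)\le N_\cL(\epsilon_{j-1})$, and the product telescopes:
\[
\prod_{j=1}^JG(\epsilon_j)\ge\frac{N_\cL(\epsilon_J)}{N_\nn(0)} .
\]
Since $\eta_J^{1/J}\to1/2$, it remains to show that $N_\cL\in\Omega(\eta^{-k/2})$, and that $N_\cL\in\Omega(\eta^{-k})$ when the unit ball $B$ is a polytope. For this we use the Euclidean structure as an auxiliary tool.

Fix a Euclidean unit vector $\nu_*$. If $B$ is a polytope, choose it so that $\ip{\nu_*}{\cdot}$ has a unique maximizer $v_*$ on $B$. Let $p_0$ be a point of $\M_1$ at the largest Euclidean distance $R$ from $o=-t\nu_*$, and put $\nu_0=(p_0-o)/R$. Taking $t$ large makes $\nu_0$ as close to $\nu_*$ as we wish. The inequality $|x-o|\le R$ on $\M_1$ reads $2\ip{\nu_0}{x-p_0}\le-|x-p_0|^2/R$. By Lemma~\ref{lem:stable} there is an open neighborhood $U$ of $(p_0,\nu_0)$ in $\Nor_1$ on which
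\[
\ip{\nu}{p-x}\ge|x-p|^2/(4R)\qquad\text{for all }x\in\M_1 .
\]
The base points of $U$ form a nonempty open set $A\subset\M_1$.

Suppose $X$ suffices for $\cL$. Let $(p,\nu)\in U$, and let $v$ maximize $\ip{\nu}{\cdot}$ on $B$. There is $x\in X_1$ with $y=p+\epsilon v-x\in B$. Then
\begin{equation}
\label{eq:twoterms}
\ip{\nu}{p-x}+\ip{\nu}{v-y}=\eta\ip{\nu}{v},
\end{equation}
and both terms on the left are nonnegative. The first term gives $|x-p|\in\mathcal{O}(\sqrt\eta)$, uniformly on $U$. So $X_1$ is an $\mathcal{O}(\sqrt\eta)$-cover of $A$, and $|X|\in\Omega(\eta^{-k/2})$.

If $B$ is a polytope, there is $c>0$ such that $\ip{\nu}{v_*-y}\ge c|v_*-y|$ for all $\nu$ near $\nu_*$ and all $y\in B$. Indeed, this holds at the finitely many vertices $y$, and it extends to $B$ by convexity. Take $t$ large and $U$ small enough for this to apply, so that $v=v_*$. The second term of \eqref{eq:twoterms} gives $|v-y|\in\mathcal{O}(\eta)$, and hence $|x-p|=|\epsilon v-y|\in\mathcal{O}(\eta)$. So $X_1$ is an $\mathcal{O}(\eta)$-cover of $A$, and $|X|\in\Omega(\eta^{-k})$.
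\end{proof}

\subsection{Proof of Proposition~\ref{prop:lip}}
\begin{proof}
Let $v_0,\dots,v_{k+1}\in\R^{k+1}$ be the vertices of a regular simplex centered at $0$, with $|v_j|=a=1/(8k+8)$. Its inradius is $a/(k+1)=8a^2$, so $\max_l\ip{u}{v_l}\ge8a^2$ for every unit vector $u$. Let $D$ be the set of all points $y=tv_j+(1-t)z$ with $0\le j\le k+1$, $t\in[0,1]$ and $|z|\le2a^2$. The compact set $D$ is star-shaped with respect to a ball, so $\partial D$ is a Lipschitz $k$-sphere. It contains the $v_j$, because they have the largest norm in $D$.

Fix such a point $y$ and a unit vector $u$. We claim that $|y+u-v_l|\le1$ for some $l$, or equivalently that $|v_l-y|^2\le2\ip{u}{v_l-y}$. If $\ip{u}{v_j}\ge4a^2$, take $l=j$. Then $2\ip{u}{v_j-y}\ge4a^2(1-t)\ge|v_j-y|^2$. Otherwise $\ip{u}{y}\le4a^2$, and any $l$ with $\ip{u}{v_l}\ge8a^2$ gives $2\ip{u}{v_l-y}\ge8a^2\ge|v_l-y|^2$. This proves the claim.

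The unit ball about $v_l$ also contains $y$, so it contains the segment from $y$ to $y+u$. Hence the $k+2$ unit balls about the vertices cover $(\partial D)^1$. Take as classes $\partial D$ and a translate of it at distance $2$. Then $N_\cL\le2(k+2)$ and $N_\nn\ge2$ for every $\epsilon\in[0,1)$.
\end{proof}

\end{document}
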